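\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\begin{frontmatter}

\title{A Short Greedy Analysis for $k$-Submodular Cover with a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the problem of finding a cheapest $k$-set whose support is independent in a matroid and whose monotone $k$-submodular utility is at least $T$. Let $L$ be the ratio of the smallest to the largest element cost, and let $\alpha=L/(1+L)$. Li, Du, Liu, Zhou and Li proved that their matroid extended greedy algorithm reaches utility $\alpha(1-\epsilon)T$ while paying at most $\alpha\bigl(\ln\frac1\epsilon+\frac{1+L\epsilon}{L\epsilon}\bigr)$ times the optimal cost. We give a short, self-contained proof based on one inequality. It shows more: the same algorithm never pays more than the optimal cost, even when $\epsilon=0$. The inequality also gives a sharper bound for unit costs.

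\noindent\textbf{keywords:} $k$-submodular cover; matroid; density greedy; bicriteria approximation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-submodular function models diminishing returns when each chosen element must also receive one of $k$ labels, such as a sensor type or an advertising topic. In the covering problem, one pays for the chosen elements and must reach a target utility. Requiring these elements to be independent in a matroid gives the $k$-submodular cover problem with a matroid constraint ($k$SC-M), introduced by Li et al.~\cite{li}.

Let $V$ be a set of $n$ elements, let $[k]=\{1,\dots,k\}$, and write $(k+1)^V$ for the family of $k$-tuples of pairwise disjoint subsets of $V$. A function $g$ on this family is \emph{$k$-submodular} if
\begin{equation}\label{eq:def}
g(\bx)+g(\by)\ge g(\bx\sqcap\by)+g(\bx\sqcup\by)
\end{equation}
for all $\bx=(X_1,\dots,X_k)$ and $\by=(Y_1,\dots,Y_k)$. Here the $i$-th components of $\bx\sqcap\by$ and $\bx\sqcup\by$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$, respectively.

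\medskip
\noindent\textbf{Related work.}
The greedy analysis of submodular cover goes back to Wolsey~\cite{wolsey}. For $k$-submodular cover without a matroid, there are streaming algorithms~\cite{streaming}, a stochastic greedy algorithm~\cite{stochastic}, and the Extended Greedy algorithm of Nguyen et al., for which we refer to the account in~\cite[Section~1]{li}.

In $k$-submodular maximization, greedy algorithms are usually analyzed by turning an optimal solution into the greedy one step by step~\cite{ward,iwata,ohsaka}. Sakaue~\cite{sakaue} used this method to obtain the ratio $1/2$ for monotone functions under a matroid constraint. Wang~\cite{wang} gave a continuous version for a knapsack constraint. Combining it with the fact that greedy densities do not increase, he obtained a lower bound on the greedy value that is linear in the cost spent. That bound is a close relative of our Lemma~\ref{lem:key}, but it involves no matroid.

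For $k$SC-M, Li et al.\ proposed the Matroid Extended Greedy algorithm (MEG). Their main result~\cite[Section~3.2]{li} states that, for monotone $g$ and $\epsilon\in(0,1)$, MEG has query complexity $O(n^2(\mathrm{MO}+k\mathrm{EO}))$ and bicriteria ratio
\begin{equation}\label{eq:old}
\Bigl(\alpha\Bigl(\ln\frac1\epsilon+\frac{1+L\epsilon}{L\epsilon}\Bigr),\ \alpha(1-\epsilon)\Bigr).
\end{equation}
Here $L$ is the smallest ratio between two element costs, $\alpha=L/(1+L)$, and $\mathrm{MO}$ and $\mathrm{EO}$ are the costs of an independence query and a value query. Their proof is the only earlier one we know. It derives an exchange lemma from the uniqueness of fundamental circuits, and uses it to build, case by case, a sequence of independent comparison solutions. It then solves an exponential recurrence and estimates the cost of the last element separately.

\medskip
\noindent\textbf{Our contributions.}
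We simplify both halves of that proof.

First, we order the optimal solution once, directly from the augmentation axiom, and define all comparison solutions by one formula. They need not be independent, so the exchange lemma and the case distinctions disappear. The ordering is a classical device in greedy analyses on matroids (see Conforti and Cornu\'ejols~\cite{conforti}), and the one-step estimate is the usual one from~\cite{ward,iwata,ohsaka,sakaue}.

Second, we subtract the current greedy density from all earlier densities \emph{before} comparing costs. This strengthens the basic inequality of~\cite{li} by replacing the optimal cost $\opt$ with $\opt-c(\bs)/L$, where $c(\bs)$ is the cost already spent. The cost bound can then be read off without a recurrence. The resulting ratio is $(1,\alpha(1-\epsilon))$, which implies~\eqref{eq:old}.

\medskip
\noindent\textbf{Organization.}
Section~2 fixes the notation. Section~3 recalls MEG and proves the main theorem. Section~4, which that proof does not use, treats unit costs. Section~5 concludes.

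\section{Preliminaries}

We identify a \emph{$k$-set} $\bx=(X_1,\dots,X_k)\in(k+1)^V$ with the set of pairs $\{(e,i):e\in X_i\}$. A set of pairs is thus a $k$-set exactly when no element occurs in it twice. The elements that occur form the support $\supp(\bx)$, and $\mathbf 0$ is the empty $k$-set. For a pair $p=(e,i)$ with $e\notin\supp(\bx)$, put $\Delta_pg(\bx)=g(\bx\cup\{p\})-g(\bx)$.

\textbf{Monotonicity.} The function $g$ is monotone if $g(\bx)\le g(\by)$ whenever $\bx\subseteq\by$.

\textbf{Orthant submodularity.} This means that $\Delta_pg(\bx)\ge\Delta_pg(\by)$ whenever $\bx\subseteq\by$ and the element of $p$ lies outside $\supp(\by)$. Every $k$-submodular function has this property: apply~\eqref{eq:def} to $\bx\cup\{p\}$ and $\by$.

We need the standard fact that truncation preserves these two properties.

\begin{lemma}\label{lem:trunc}
If $g$ is monotone and $k$-submodular, then $f=\min\{g,T\}$ is monotone and orthant submodular.
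\end{lemma}

\begin{proof}
Monotonicity is clear. Moreover, $\Delta_pf(\bx)=\min\{\Delta_pg(\bx),\,T-f(\bx)\}$, and neither term of the minimum increases as $\bx$ grows.
\end{proof}

\textbf{Matroid.} A matroid $(V,\mathcal I)$ is given by a family $\mathcal I\subseteq2^V$ of \emph{independent} sets such that
\begin{itemize}
\item[(M1)] the empty set is independent;
\item[(M2)] subsets of independent sets are independent;
\item[(M3)] for independent $A,B$ with $|A|<|B|$, some $e\in B\setminus A$ has $A\cup\{e\}\in\mathcal I$.
\end{itemize}
A pair $(e,i)$ is \emph{admissible} for $\bx$ if $e\notin\supp(\bx)$ and $\supp(\bx)\cup\{e\}\in\mathcal I$.

\textbf{The $k$SC-M problem.} The input consists of a monotone $k$-submodular function $g$ with $g(\mathbf 0)=0$, a threshold $T>0$, a matroid $(V,\mathcal I)$, and costs $c(e)>0$. A pair $p=(e,i)$ costs $c(p)=c(e)$, and $c(\bx)=\sum_{p\in\bx}c(p)$. The task is to minimize $c(\bx)$ subject to $g(\bx)\ge T$ and $\supp(\bx)\in\mathcal I$. We assume that the instance is feasible, fix an optimal solution $\bo$, and write
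\[
\opt=c(\bo),\qquad L=\frac{\min_{e\in V}c(e)}{\max_{e\in V}c(e)},\qquad \alpha=\frac{L}{1+L}.
\]
Thus $L\le1$, $1/\alpha=1+1/L$, and $c(q)\le c(p)/L$ for any two pairs $p,q$.

\textbf{Bicriteria approximation.} An algorithm has ratio $(\beta_1,\beta_2)$ if its output $\bs$ has independent support, $c(\bs)\le\beta_1\opt$, and $g(\bs)\ge\beta_2T$.

\section{$k$-Submodular Cover with a Matroid Constraint}

\subsection{The MEG algorithm and its complexity}\label{sec:alg}

Algorithm~\ref{alg} restates MEG in our notation. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Matroid Extended Greedy (Li et al.~\cite{li})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A feasible instance of $k$SC-M and $\epsilon\in[0,1)$
\STATE $\bs\leftarrow\mathbf 0$, \ $f\leftarrow\min\{g,T\}$
\WHILE{$f(\bs)<\alpha(1-\epsilon)T$}
\STATE among the pairs admissible for $\bs$, choose $p$ maximizing $\Delta_pf(\bs)/c(p)$
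\STATE $\bs\leftarrow\bs\cup\{p\}$
\ENDWHILE
\RETURN $\bs$
\end{algorithmic}
\end{algorithm}

The support of $\bs$ stays independent and gains one element per iteration, so there are at most $n$ iterations. Each uses at most $n$ independence queries and $O(kn)$ value queries. The query complexity is therefore $O(n^2(\mathrm{MO}+k\mathrm{EO}))$.

\subsection{Proof of the Main Result}

For a $k$-set $\bx$, define the \emph{greedy density}
\[
\rho(\bx)=\max\Bigl\{\frac{\Delta_pf(\bx)}{c(p)}: p\text{ is admissible for }\bx\Bigr\},
\]
with $\rho(\bx)=0$ if no pair is admissible. By (M2) and Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:rho}
\rho(\bx)\ge\rho(\by)\ge0\qquad\text{whenever }\bx\subseteq\by.
\end{equation}

\begin{lemma}\label{lem:key}
At every stage of Algorithm~\ref{alg}, the current solution $\bs$ satisfies
\[
T-\frac{f(\bs)}{\alpha}\le\rho(\bs)\Bigl(\opt-\frac{c(\bs)}{L}\Bigr).
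\]
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_j$ be the pairs of $\bs$ in order of selection. Within this proof, put $\bs^l=\{p_1,\dots,p_l\}$ for $0\le l\le j$ and $\bs^l=\bs$ for $l>j$. Write $\rho_l=\rho(\bs^{l-1})$ and $\lambda=\rho(\bs)$. By~\eqref{eq:rho} we have $\rho_l\ge\lambda$, with equality for $l>j$. By the greedy rule, $f(\bs)=\sum_{l=1}^j\rho_l\,c(p_l)$.

Name the $m=|\bo|$ pairs of $\bo$ in the order $q_m,q_{m-1},\dots,q_1$, choosing $q_l$ admissible for $\bs^{l-1}$. This is possible by (M3), since the $l$ pairs still unnamed have independent support and $|\bs^{l-1}|<l$. For $h>l$, the element of $q_h$ lies outside $\supp(\bs^{h-1})\supseteq\supp(\bs^l)$. Hence
\[
\bo^l=\bs^l\cup\{q_{l+1},\dots,q_m\}\qquad(0\le l\le m)
\]
is a $k$-set. For $1\le l\le m$ we have $\bs^{l-1}\subseteq\bo^{l-1}\setminus\{q_l\}\subseteq\bo^l$, so Lemma~\ref{lem:trunc} and the admissibility of $q_l$ give
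\[
f(\bo^{l-1})-f(\bo^l)\le\Delta_{q_l}f(\bo^{l-1}\setminus\{q_l\})\le\Delta_{q_l}f(\bs^{l-1})\le\rho_l\,c(q_l).
\]
Sum over $l$, using $f(\bo^0)=T$ and $f(\bo^m)\le f(\bs)$, and subtract $\lambda\,\opt$:
\begin{align*}
T-f(\bs)-\lambda\,\opt
&\le\sum_{l=1}^m(\rho_l-\lambda)\,c(q_l)\\
&\le\frac1L\sum_{l=1}^j(\rho_l-\lambda)\,c(p_l)
=\frac{f(\bs)-\lambda\,c(\bs)}{L}.
\end{align*}
The second inequality uses $c(q_l)\le c(p_l)/L$ and the fact that the factors $\rho_l-\lambda$ are nonnegative and vanish for $l>j$. Since $1/\alpha=1+1/L$, this is the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g$ be monotone and $k$-submodular, and let $\epsilon\in[0,1)$. Algorithm~\ref{alg} has query complexity $O(n^2(\mathrm{MO}+k\mathrm{EO}))$ and returns $\bs$ with
\[
\supp(\bs)\in\mathcal I,\qquad g(\bs)\ge\alpha(1-\epsilon)T,\qquad c(\bs)\le\opt.
\]
In particular, it has the bicriteria ratio~\eqref{eq:old} for every $\epsilon\in(0,1)$.
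\end{theorem}

\begin{proof}
Whenever the loop is entered, $f(\bs)<\alpha T$. Lemma~\ref{lem:key} then forces $\rho(\bs)>0$, so an admissible pair exists. By Section~\ref{sec:alg}, the algorithm therefore stops within the stated complexity, with independent support and $g(\bs)\ge f(\bs)\ge\alpha(1-\epsilon)T$.

Let $p_1,\dots,p_t$ be all the selected pairs, and let $\bs^l=\{p_1,\dots,p_l\}$. Note that $t\ge1$, because $f(\mathbf 0)=0$. If $t=1$, then Lemma~\ref{lem:key} at $\mathbf 0$ gives
\[
\rho(\mathbf 0)\,c(\bs)=f(\bs)\le T\le\rho(\mathbf 0)\,\opt.
\]
If $t\ge2$, put $\lambda=\rho(\bs^{t-2})>0$, so that $f(\bs^{t-1})=f(\bs^{t-2})+\lambda\,c(p_{t-1})$. The loop condition at $\bs^{t-1}$ and Lemma~\ref{lem:key} at $\bs^{t-2}$ give
\begin{align*}
0<T-\frac{f(\bs^{t-1})}{\alpha}
&\le\lambda\Bigl(\opt-\frac{c(\bs^{t-2})}{L}-c(p_{t-1})-\frac{c(p_{t-1})}{L}\Bigr)\\
&\le\lambda\bigl(\opt-c(\bs^{t-2})-c(p_{t-1})-c(p_t)\bigr)
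=\lambda\bigl(\opt-c(\bs)\bigr).
\end{align*}
In both cases $c(\bs)\le\opt$. This implies~\eqref{eq:old}, because $\ln\frac1\epsilon>0$ and $\alpha\,\frac{1+L\epsilon}{L\epsilon}=\frac{1+L\epsilon}{\epsilon+L\epsilon}>1$ for $\epsilon\in(0,1)$.
\end{proof}

\section{Unit-cost $k$-submodular cover with a matroid constraint}

If every element costs $1$, then $L=1$, $\alpha=1/2$, and the cost of the output is the number of iterations. Lemma~\ref{lem:key} then shows how much a positive $\epsilon$ saves.

\begin{corollary}
For unit costs and $\epsilon\in(0,1)$, Algorithm~\ref{alg} returns $\bs$ with $g(\bs)\ge\frac12(1-\epsilon)T$ and $c(\bs)\le\lceil(1-\sqrt\epsilon)\,\opt\rceil$. If $\opt\ge2$, then in particular $c(\bs)\le\frac12\bigl(1+\ln\frac1\epsilon\bigr)\opt$.
\end{corollary}

\begin{proof}
Keep the notation of the last proof, and put $m=\opt$ and $R_j=T-2f(\bs^j)$. Theorem~\ref{thm:main} gives the utility bound and $t\le m$. For $0\le j<t$, the loop condition and Lemma~\ref{lem:key} give $\epsilon T<R_j\le\rho(\bs^j)(m-j)$. Hence
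\[
R_{j+1}=R_j-2\rho(\bs^j)\le\Bigl(1-\frac{2}{m-j}\Bigr)R_j\le\Bigl(\frac{m-j-1}{m-j}\Bigr)^2R_j.
\]
Starting from $R_0=T$, these bounds telescope to $\epsilon T<R_{t-1}\le\bigl(1-\frac{t-1}{m}\bigr)^2T$. Thus $t<(1-\sqrt\epsilon)m+1$, which is the first cost bound. The second follows from $1-\sqrt\epsilon\le\frac12\ln\frac1\epsilon$ and $1\le m/2$.
\end{proof}

The second cost bound is the one stated in~\cite[Corollary~1]{li}, where $\opt$ is unrestricted. For $\opt=1$ the output has exactly one element, so that bound holds if and only if $\ln\frac1\epsilon\ge1$.

\section{Conclusions}

The guarantee of Li et al.\ for MEG follows from one inequality, Lemma~\ref{lem:key}, whose proof uses only monotonicity, diminishing returns and the matroid axioms. The same inequality shows that the algorithm never runs out of admissible pairs and that its cost never exceeds $\opt$. The accuracy parameter can therefore be set to zero, which gives the ratio $(1,L/(1+L))$. Our argument uses monotonicity both in the truncation and in the comparison step, and we do not address non-monotone utilities.

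\end{document}
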